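# Market-implied distribution of transition dates: sharp minimax rates in a switching deadline-constrained model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mercuri, Perchiazzo, Rroji and Stefani (2026) model the spread between two greenium nodes as a diffusion bridge whose terminal date switches among competing perceived deadlines. We determine how accurately the distribution of these deadlines can be learned from $n$ observations on a fixed window that ends before the earliest of them. The number of deadlines is unrestricted. The regimes share known volatility parameters, and the *structural time point*, at which volatility starts to decay, is a known affine function of the deadline. The perceived deadline is redrawn at each observation date with known probability $\lambda/n$, where $1\le\lambda\le n$. If the structural time points are distinct and lie inside the window, the minimax Wasserstein risk has exact order
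$$
\lambda^{-1/2}+\min\Big\{n^{-1/5},\ \frac{\sqrt{\lambda/n}}{\log n}\Big\}.
$$
If they coincide inside the window, or precede it, the term $n^{-1/5}$ drops out of the minimum. In either case, no revision rate permits an accuracy of better order than $n^{-1/4}(\log n)^{-1/2}$. If an interval of them lies after the window, uniformly consistent estimation is impossible. For the calibration reported by Mercuri et al., with time read in years, exchanging the deadlines of the two regimes changes the law of the whole sample by less than $10^{-8}$ in total variation.

**Keywords:** time to transition, stochastic bridge, hidden Markov model, minimax lower bound, Wasserstein distance, infill asymptotics.

## 1 Introduction

European climate policy is organized around dates, and markets need not agree on which of them will be met. A regulator would therefore like to know how much weight investors place on each possible transition date. This paper asks how precisely prices can reveal those weights.

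We work in the framework of Mercuri et al. (2026), hereafter MPRS. Their observable is the difference between the greenium at two maturities. In their Regulatory Deadline-Constrained Model (RDCM), it is a mean-reverting diffusion pinned to zero at a deadline $T$. Its volatility is constant until a structural time point $\tau$ and decays afterwards. In the switching version (SRDCM), a hidden Markov chain selects the deadline currently perceived.

MPRS fit two prescribed deadlines to German twin bonds. They also study the consistency of the volatility parameters under infill asymptotics, with the deadlines and the generator of the chain held fixed. They give neither rates nor lower bounds, and the deadlines are inputs to their analysis.

We take the distribution of the deadlines as the unknown and let the number of regimes be arbitrary. In exchange, we give the statistician the volatility parameters, common to all regimes, and an affine rule linking $\tau$ to $T$. The chain redraws its state from the unknown distribution about $\lambda$ times during the window, and $\lambda$ is known too. Bounded $\lambda$ corresponds to the infill scheme of MPRS, while $\lambda\asymp n$ corresponds to their lattice model with a fixed transition matrix. Theorem 1 gives the minimax risk, logarithms included, over the whole range between the two. Its lower bounds apply a fortiori to every larger model.

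The answer has two notable features. First, revisions help and then hurt. Rare revisions display few deadlines, while frequent ones display each deadline too briefly. The best compromise gives the rate $n^{-1/4}(\log n)^{-1/2}$. Second, the kink of the volatility at $\tau$, which MPRS treat as a technical inconvenience, is decisive when revisions are frequent. For $\lambda\asymp n$, the rate is $n^{-1/5}$ if the kinks are spread inside the window, and only $1/\log n$ if they coincide there or precede the window. For a fixed positive revision probability, these two rates persist when the rest of the transition matrix is unknown (Corollary 2).

Related work on hidden switching keeps the number of states fixed. Cheng (2026) proves local asymptotic normality for hidden switching diffusions over a growing horizon. Abraham et al. (2023) and Pham et al. (2026) quantify the cost of nearly coincident states, and Kaddouri and Ndaoud (2026) study the recovery of a slowly mixing two-state path. For independent labels, logarithmic rates are familiar from supersmooth deconvolution; see, among others, van Es et al. (2003) and Dedecker and Michel (2013).

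The closest results we know are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate an unrestricted mixing distribution from $N$ groups of $D$ Bernoulli trials, with known group boundaries. The latter obtain the Wasserstein rate $(D\log N)^{-1/2}$ for $\log N\lesssim D\lesssim N^{2/9-\varepsilon}$. Here the boundaries are hidden, the observation law changes with time and is not smooth in the parameter, and every mean group length is covered. The logarithmic factor also turns out to be different (Remark 3).

Section 2 introduces the model and the risk. Section 3 examines the German calibration. Section 4 states the minimax rates and constructs the estimators, and Section 5 concludes. The proofs are in the appendices and use none of the asymptotic results of MPRS.

## 2 Distribution of perceived deadlines

### 2.1 Deadline-constrained dynamics

The process $X$ starts from a given value $x_0$ at time $t_0$. It is observed at the dates $t_i=t_0+i\Delta$, $i=0,\dots,n$, where $\Delta=(l-t_0)/n$. For a deadline $T>l$ and a structural time point $\tau<T$, the specification of MPRS, equation (6), is
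$$
\phi(t)=b^-\min\Big\{1,\frac{T-t}{T-\tau}\Big\}^{b^+},\qquad
g(t)=\theta^-\min\Big\{1,\frac{T-t}{T-\tau}\Big\}^{\theta^+},\qquad t\le T. \tag{1}
$$
The RDCM is the solution of $dX_t=a[\phi(t)-X_t]\,dt+g(t)\,dW_t$ conditioned on $X_T=0$. By Doob's transform, on $[t_0,l]$ it solves
$$
dX_t=\Big\{a[\phi(t)-X_t]-g^2(t)\,e^{-a(T-t)}\,\frac{m_{T|t}(X_t)}{v_{T|t}}\Big\}dt+g(t)\,dW_t, \tag{2}
$$
where
$$
m_{T|t}(x)=e^{-a(T-t)}x+a\int_t^Te^{-a(T-t')}\phi(t')\,dt',\qquad v_{T|t}=\int_t^Te^{-2a(T-t')}g^2(t')\,dt'.
$$
In the SRDCM, a finite Markov chain $(S_i)$, independent of $W$, selects the deadline and the parameters used in (2) on $(t_i,t_{i+1}]$.

### 2.2 Belief revisions and minimax risk

Except in Section 3, we label each regime by its deadline and impose the following two assumptions.

**Assumption 1.** The deadlines lie in $\mathcal T=[\underline T,\overline T]$, where $l<\underline T<\overline T$. Moreover:

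1. the structural time point of regime $T$ is $\tau(T)=\tau_0+\rho\,(T-\underline T)$, with known $\tau_0<\underline T$ and $\rho\in[0,1]$;
2. the parameters $\theta^-,\theta^+>0$ are known and common to all regimes;
3. the drift parameters $(a,b^-,b^+)$ are unknown, may depend on the regime, and lie in a fixed compact subset of $(0,\infty)\times[0,\infty)\times(0,\infty)$.

**Assumption 2.** The initial state $S_0$ has an unknown law $\mu$ with finite support in $\mathcal T$. At each later observation date, independently of the past, a *revision* occurs with known probability $p\in(0,1]$. At a revision, the state is replaced by an independent draw from $\mu$. Otherwise it is kept.

Write $q=1-p$ and $\lambda=np$. The transition matrix is
$$
\mathbf P=q\,\mathbf I+p\,\boldsymbol\Pi, \tag{3}
$$
where every row of $\boldsymbol\Pi$ equals $\mu$. The perceived Time to Transition at date $t_i$ is $S_i-t_i$, so its law is a known translate of $\mu$.

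**Remark 1.** Every two-state transition matrix with $0<p_{12}+p_{21}\le1$ has the form (3), with $p=p_{12}+p_{21}$. This includes the matrix fitted by MPRS, for which $p\approx0.15$. It also includes the matrices $e^{Q\Delta}$ of their infill scheme, for which $\lambda$ is bounded.

**Definition 1.** Fix $J=[\underline T,T^\circ]$ with $\underline T<T^\circ\le\overline T$, and let $F_\mu$ be the distribution function of $\mu$. The *minimax risk* is
$$
\mathcal R_n(\lambda)=\inf_{\hat F}\ \sup\ \mathbb E\int_J|\hat F(T)-F_\mu(T)|\,dT. \tag{4}
$$
The infimum runs over all estimators based on $X_{t_0},\dots,X_{t_n}$. The supremum runs over $\mu$ and the drift parameters.

For $J=\mathcal T$, the loss between two distribution functions is their Wasserstein distance $W_1$. A smaller $J$ describes recovery of the early deadlines only.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the window, $x_0$, $J$ and the fixed quantities in Assumption 1, and never on $n$, $p$ or $\mu$. The symbol $\asymp$ means equality up to such constants.

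## 3 The German twin-bond calibration

The sample of MPRS ends before every structural time point. They point out that identification is then weak in the RDCM, and suggest that switching mitigates the problem (their Remark 4). The next bound limits any such gain. It holds for any hidden chain and any sampling frequency.

**Proposition 1.** *Consider two SRDCMs on a window with $l-t_0\le3.4$. Suppose that they have the same starting point $|x_0|\le1$, the same hidden chain, and the same parameters*
$$
(a_j,b_j^-,\theta_j^-)\in[7,34]\times[0,0.08]\times[0.1,0.4]
$$
*in each regime $j$. Let their remaining parameters differ arbitrarily, subject to*
$$
T_j\ge l+5.9,\qquad 1\le T_j-\tau_j\le5,\qquad b_j^+>0,\qquad 0<\theta_j^+\le 3/2.
$$
*Then the two laws of $(X_t)_{t_0\le t\le l}$ are at total variation distance less than $10^{-8}$.*

**Proof.** See Appendix A. ∎

With time read in years, the window and the two-regime estimates of MPRS satisfy these restrictions. They still do so after the pairs $(T_j,\tau_j)$ of the two regimes are exchanged. Hence no test between the fitted model and the exchanged one has power exceeding its size by $10^{-8}$.

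The data may well separate a volatile regime from a calm one. They cannot confirm that the volatile regime points to 2031 and the calm one to 2041. We therefore turn to windows that reach the structural time points.

## 4 $n$-Infill asymptotics and minimax rates

### 4.1 Main result

We distinguish three positions of the structural time points relative to the window.

- **Case A (distinct, inside the window):** $\rho>0$, $t_0\le\tau_0$ and $\tau(T^\circ)<l$.
- **Case B (common, or starting before the window):** $\tau(T^\circ)<l$, and either $\rho=0$ or $\tau_0<t_0$.
- **Case C (partly after the window):** $\tau(T)\ge l$ for some $T\in[\underline T,T^\circ)$.

Only the boundary configuration $\rho>0$, $\tau(T^\circ)=l$ is left out.

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently large $n$ and uniformly in $\lambda\in[1,n]$,*
$$
\mathcal R_n(\lambda)\asymp
\begin{cases}
\lambda^{-1/2}+\min\Big\{n^{-1/5},\ \dfrac{\sqrt{\lambda/n}}{\log n}\Big\}&\text{in Case A},\\[3mm]
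\lambda^{-1/2}+\dfrac{\sqrt{\lambda/n}}{\log n}&\text{in Case B},\\[3mm]
1&\text{in Case C}.
\end{cases}
$$
*The lower bounds remain valid if the drift parameters and the revision dates are disclosed.*

**Proof.** The lower bounds are Proposition 2 below. Proposition 3 gives the upper bound in Case B. It also gives the upper bound in Case A unless $\sqrt p/\log n>n^{-1/5}$. That inequality forces $\lambda\ge n^{3/5}$, and then Proposition 4 applies. In Case C, take $\hat F=0$. ∎

Case A thus has three phases, and Case B has two.

| Number of revisions | Case A | Case B |
|---|---|---|
| $1\le\lambda\le n^{1/2}\log n$ | $\lambda^{-1/2}$ | $\lambda^{-1/2}$ |
| $n^{1/2}\log n\le\lambda\le n^{3/5}\log^2n$ | $\sqrt{\lambda/n}\,/\log n$ | $\sqrt{\lambda/n}\,/\log n$ |
| $n^{3/5}\log^2n\le\lambda\le n$ | $n^{-1/5}$ | $\sqrt{\lambda/n}\,/\log n$ |

Minimizing over $\lambda$ gives a limit that no revision rate can overcome.

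**Corollary 1.** *Under Assumptions 1 and 2, in Cases A and B,*
$$
\inf_{1\le\lambda\le n}\mathcal R_n(\lambda)\asymp n^{-1/4}(\log n)^{-1/2}.
$$
*This order is attained at $\lambda=\sqrt n\log n$.*

When the revision probability stays bounded away from zero, the special form (3) is not needed.

**Corollary 2.** *Keep Assumption 1 and fix $p_*\in(0,1]$. Replace Assumption 2 by the requirement that $(S_i)$ be a stationary finite chain with law $\mu$, whose unknown transition matrix satisfies $\mathbf P\ge p_*\boldsymbol\Pi$ entrywise. Then the minimax risk has order $n^{-1/5}$ in Case A and $1/\log n$ in Case B. The constants now also depend on $p_*$.*

**Proof.** See Appendix B.3. ∎

**Remark 2.** In the terminology of MPRS, the whole diffusion block of every deadline in $J$ is visible in both Case A and Case B. Visibility therefore does not decide between a polynomial and a logarithmic rate. Under frequent revisions, a window lying entirely in the decay phase is far less informative than one in which the regimes are seen to enter that phase one after another.

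### 4.2 Lower bounds

The volatility of regime $T$ satisfies $g^2(t)=(\theta^-)^2e^{y(t,T)}$, where
$$
y=\min\{0,\tilde y\},\qquad \tilde y(t,T)=2\theta^+\log\frac{T-t}{T-\tau(T)}. \tag{5}
$$
Thus $y=\tilde y$ for $t\ge\tau(T)$, and $y=0$ for $t\le\tau(T)$. Furthermore,
$$
\partial_T\tilde y(t,T)=2\theta^+\,\frac{t-\tau(T)+\rho\,(T-t)}{(T-t)(T-\tau(T))}. \tag{6}
$$
It follows that $y$ is bounded and Lipschitz on $[t_0,l]\times\mathcal T$, and nondecreasing in $T$. When $\rho>0$, we write
$$
T_t^*=\underline T+(t-\tau_0)/\rho
$$
for the deadline whose structural time point is $t$.

**Proposition 2.** *Under Assumptions 1 and 2, the following bounds hold for large $n$, even if the drift parameters and the revision dates are disclosed.*

1. *For every $p\in(0,1]$, $\mathcal R_n(\lambda)\ge c\,(1+\lambda)^{-1/2}$. In Case C, $\mathcal R_n(\lambda)\ge c$.*
2. *In Case B, $\mathcal R_n(\lambda)\ge c\sqrt p/\log n$ for $1\le\lambda\le n$.*
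3. *In Case A, $\mathcal R_n(\lambda)\ge c\min\{n^{-1/5},\sqrt p/\log n\}$ for $1\le\lambda\le n$.*

**Proof.** See Appendix B.2. ∎

Part 2 uses two distributions with $O(\log n)$ atoms and matching moments, a classical device (Vinayak et al., 2019; Wu and Yang, 2020).

Part 3 needs more. As $t$ increases, the kink of $y(t,\cdot)$ sweeps through the support of $\mu$, and it can detect perturbations whose moments vanish. We therefore construct perturbations that have order $\log n$ vanishing moments and yet are essentially concentrated on a bounded number of neighbouring deadlines. They are truncated discrete analogues of the band-limited wavelets of Meyer (1992).

### 4.3 Estimators attaining the bounds

Put $Y_i=(X_{t_{i+1}}-X_{t_i})/(\theta^-\sqrt\Delta)$ for $0\le i<n$. Let $\mathbb P^0$ be the law obtained by deleting the drift in (2). Under $\mathbb P^0$,
$$
Y_i=e^{y_i(S_i)/2}Z_i,\qquad y_i(T)\le0,\qquad |y_i(T)-y(t_i,T)|\le C\Delta. \tag{7}
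$$
Here $e^{y_i(T)}$ is the average of $e^{y(\cdot,T)}$ over $[t_i,t_{i+1}]$. The $Z_i$ are independent standard normal variables, independent of the chain.

Both estimators are built from estimates of the transform
$$
u_z(t)=\int e^{z\,y(t,T)}\,\mu(dT),\qquad \operatorname{Re}z\ge0.
$$
Define
$$
\kappa(\zeta)=\mathbb E|Z_0|^{2\zeta}=\frac{2^\zeta\,\Gamma(\zeta+1/2)}{\sqrt\pi},\qquad \psi_\zeta(x)=\frac{|x|^{2\zeta}}{\kappa(\zeta)}.
$$
Given the chain, $\psi_\zeta(Y_i)$ has $\mathbb P^0$-mean $e^{\zeta y_i(S_i)}$. For large $|z|$, the variance is reduced by multiplying $k$ factors $\psi_{z/k}$ taken at nearby dates. A hidden revision between those dates would bias the product. We remove this bias by giving a negative weight to a second, longer lag.

Let $D=\lceil1/p\rceil$. For $p\le1/2$, set
$$
\chi=\frac{p}{q(1-q^D)}\le4p,\qquad \alpha(1)=1+\chi,\qquad\alpha(1+D)=-\chi.
$$
Since $\mathbf P^d=q^d\mathbf I+(1-q^d)\boldsymbol\Pi$, we have the exact identity
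$$
\alpha(1)\,\mathbf P+\alpha(1+D)\,\mathbf P^{1+D}=\mathbf I. \tag{8}
$$
This is an extrapolation to lag zero. Signed combinations of noisy operations play a similar role in quantum error mitigation (Temme et al., 2017).

Given an integer $K\ge1$, let $k=KD$ if $p\le1/2$, and $k=1$ otherwise. For a sequence of lags $\mathbf d\in\{1,1+D\}^{k-1}$, define the offsets $o_j=d_1+\dots+d_{j-1}$, the span $s(\mathbf d)=o_k+1$ and the weight $\alpha(\mathbf d)=\prod_j\alpha(d_j)$. Set
$$
U_i^{\mathbf d}(z)=\prod_{j=1}^k\psi_{z/k}(Y_{i+o_j}),\qquad U_i(z)=\sum_{\mathbf d}\alpha(\mathbf d)\,U_i^{\mathbf d}(z), \tag{9}
$$
with the convention $U_i^{\mathbf d}=0$ when $i+s(\mathbf d)>n$. For $k=1$, this is simply $U_i(z)=\psi_z(Y_i)$.

**Lemma 1.** *Fix $r\ge2$ and $l_2<l$. Let $\mathcal Z$ be either a finite subset of $\{\mathrm i\omega:\omega\in\mathbb R,\ |\omega|\le K/\sqrt p\}$, or the singleton $\{1/\sqrt p\}$ with $K=1$. Then the following hold, with constants that also depend on $r$ and $l_2$.*

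1. *For $z\in\mathcal Z$ and $t_i\le l_2$,*
$$
|\mathbb E^0U_i(z)-u_z(t_i)|\le Ce^{CK}(1+|z|)/\lambda.
$$
2. *Let $\Lambda_i$ be deterministic linear maps from $\mathbb C^{\mathcal Z}$ to a Hilbert space, with $\|\Lambda_ix\|\le\beta_i\max_z|x_z|$. Write $U_i=(U_i(z))_{z\in\mathcal Z}$. Then*
$$
\Big\|\sum_i\Lambda_i(U_i-\mathbb E^0U_i)\Big\|_{L^r(\mathbb P^0)}\le Ce^{CK}p^{-1/2}\Big(\sum_i\beta_i^2\Big)^{1/2}.
$$

**Proof.** See Appendix B.3. ∎

**A Fourier estimator.** In Cases A and B, fix $l_1,l_2$ with $\max\{t_0,\tau(T^\circ)\}<l_1<l_2<l$, and let $\mathcal I=\{i:l_1\le t_i\le l_2\}$. Put $A=1+\sup|y|$. Let $H$ be the $2A$-periodic function equal to $1$ on $[0,A)$ and to $0$ on $[-A,0)$.

For $M\ge1$, convolve $H$ with a Jackson kernel. This is a nonnegative trigonometric polynomial with integral one, frequencies at most $M$, and first absolute moment at most $C/M$ (DeVore and Lorentz, 1993, Chapter 7). The result is
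$$
H_M(x)=\sum_{\omega\in(\pi/A)\mathbb Z,\ |\omega|\le M}c_\omega e^{\mathrm i\omega x},\qquad |c_\omega|\le\frac C{1+|\omega|},\qquad\|H-H_M\|_{L^1(-A,A)}\le\frac CM.
$$
Define
$$
\hat F_1(T)=\operatorname{Re}\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}\sum_\omega c_\omega\,e^{\mathrm i\omega y(t_i,T)}\,U_i(-\mathrm i\omega). \tag{10}
$$
Here (9) is used with $K=1$ for $|\omega|\le p^{-1/2}$, and with $K=\lceil M\sqrt p\,\rceil$ for the other frequencies.

**Proposition 3.** *Under Assumptions 1 and 2, in Cases A and B, take $M=\min\{\sqrt\lambda,\ c_0\log n/\sqrt p\}$ with a sufficiently small constant $c_0$. For large $n$ and $1\le\lambda\le n$, the risk of $\hat F_1$ is at most $C(\lambda^{-1/2}+\sqrt p/\log n)$.*

**Proof.** See Appendix B.3. ∎

**An estimator based on the structural time points.** In Case A, take $z=p^{-1/2}$. For $\tau_0\le t\le l$ and $\underline T\le T\le T_t^*$, put
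$$
\gamma(t)=\frac{T_t^*-t}{2\theta^+},\qquad R(t,T)=e^{z\tilde y(t,T)}\,\frac{T_t^*-T}{T-t}.
$$
If $T>\overline T$, the functions $\tau$ and $\tilde y$ are given by the same formulas as before. Introduce the Volterra operator
$$
(\mathcal V\Phi)(t)=\frac1\rho\int_{\tau_0}^t\partial_TR(t,T^*_{t'})\,\Phi(t')\,dt'.
$$
We show in Appendix B.3 that $\Phi(t)=F_\mu(T_t^*)$ satisfies, for almost every $t$,
$$
\Phi-\mathcal V\Phi=G,\qquad\text{where } G=1-u_z-\gamma\,u_z'/z. \tag{11}
$$
The problem thus reduces to estimating one derivative of $u_z$. The resulting exponent $1/5$ is the one known for the derivative of a convex regression function (Groeneboom et al., 2001).

Fix a smooth probability density $\varphi$ with compact support in $(0,1)$. Let $h=n^{-1/5}$ and $\varphi_h(x)=\varphi(x/h)/h$, and set
$$
\Omega(t,t')=-\varphi_h(t'-t)+z^{-1}\,\partial_{t'}\big[\gamma(t')\varphi_h(t'-t)\big].
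$$
For $t\in[\tau_0,\tau(T^\circ)]$ and $T\in J$, define
$$
\hat G(t)=1+\Delta\sum_i\Omega(t,t_i)\,U_i(z),\qquad \hat F_2(T)=\big[(\mathrm{Id}-\mathcal V)^{-1}\hat G\big](\tau(T)). \tag{12}
$$

**Proposition 4.** *Under Assumptions 1 and 2, in Case A, for large $n$ and $n^{3/5}\le\lambda\le n$, the risk of $\hat F_2$ is at most $Cn^{-1/5}$.*

**Proof.** See Appendix B.3. ∎

**Remark 3.** Hiding the revision dates costs only a constant factor, and their randomness can improve the rate. To see this, consider Case B with revisions at known dates, exactly every $D$ steps, where $\log n\le D\le\sqrt n/\log n$. Appendix B.2 shows that the risk is then at least $c\,(D\log n)^{-1/2}$, in line with Vinayak et al. (2019). With hidden random revisions and $p=1/D$, Theorem 1 gives the smaller order $D^{-1/2}/\log n$. The gain comes from rare stretches without revision whose length is of order $D\log n$.

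## 5 Conclusion

We have determined the minimax accuracy with which the SRDCM, under Assumptions 1 and 2, reveals the distribution of perceived transition dates. When the number of deadlines is unrestricted, no estimator and no revision rate improve on the order $n^{-1/4}(\log n)^{-1/2}$. When a fixed fraction of the dates brings a revision, the position of the structural time points decides whether the risk is of order $n^{-1/5}$, $1/\log n$ or one.

The upper bounds use the volatility parameters and, except in Corollary 2, the revision probability. We have not determined whether these can be learned at no cost in rate, nor how the rates improve when the number of regimes is bounded.

## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** The restrictions give $\tau_j>l$, so $\phi=b_j^-$ and $g=\theta_j^-$ on the window. Deleting the last drift term in (2) therefore turns both models into the same switching Vasicek model. Call its law $\bar{\mathbb P}$.

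In every regime of either model, and for every $t\le l$,
$$
e^{-a(T-t)}\le e^{-41.3}<1.2\cdot10^{-18},\qquad |m_{T|t}(x)|\le0.08\,(1+|x|).
$$
Keeping only the last unit of time before $T$ in the integral defining $v_{T|t}$ gives
$$
v_{T|t}\ge(\theta^-)^2\int_0^1e^{-68x}(x/5)^3\,dx>2\cdot10^{-9}\,(\theta^-)^2.
$$
The deleted term, divided by $g$, is thus at most $5\cdot10^{-10}(1+|X_t|)$ in absolute value.

Under $\bar{\mathbb P}$ and given the chain, $X_t$ has mean in $[-1,1]$ and variance at most $0.16/14$. Hence $\bar{\mathbb E}(1+|X_t|)^2\le5$. By Girsanov's theorem, the law $\mathbb P$ of either model satisfies
$$
\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P)\le\tfrac12\cdot3.4\cdot25\cdot10^{-20}\cdot5<2.2\cdot10^{-18}.
$$
By Pinsker's inequality, each model is within $1.1\cdot10^{-9}$ of $\bar{\mathbb P}$ in total variation. The triangle inequality completes the proof. ∎

## Appendix B. Proofs for Section 4

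### B.1 Removing the drift

**Lemma 2.** *Under Assumption 1, there are constants $r\ge2$ and $C$ with the following property. Every nonnegative function $\xi$ of $X$, the chain and the revision dates satisfies*
$$
\mathbb E\,\xi\le C(\mathbb E^0\xi^r)^{1/r},\qquad \mathbb E^0\xi\le C(\mathbb E\,\xi^r)^{1/r}.
$$

**Proof.** Condition on the chain and the revision dates. Because $l<\underline T$, both $g$ and $v_{T|t}$ are bounded above and bounded away from zero on the window. The drift in (2) is therefore affine in $X_t$, with uniformly bounded deterministic coefficients. Under both laws, $X$ is Gaussian with uniformly bounded mean and variance.

Let $V$ be the integral over $[t_0,l]$ of the squared ratio of the drift to $g$. Jensen's inequality in time gives $\mathbb Ee^{\eta_0V}+\mathbb E^0e^{\eta_0V}\le C$ for some constant $\eta_0>0$.

By Girsanov's theorem the two laws are equivalent, and $d\mathbb P/d\mathbb P^0=e^{\mathcal M+V/2}$. Here $\mathcal M$ is the terminal value of a continuous $\mathbb P$-martingale with bracket $V$. Choose $\eta\in(0,1]$ with $2\eta^2+\eta\le\eta_0$. By Cauchy–Schwarz,
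$$
\mathbb E^0\Big(\frac{d\mathbb P}{d\mathbb P^0}\Big)^{1+\eta}=\mathbb Ee^{\eta\mathcal M+\eta V/2}\le\big(\mathbb Ee^{2\eta\mathcal M-2\eta^2V}\big)^{1/2}\big(\mathbb Ee^{(2\eta^2+\eta)V}\big)^{1/2}\le C.
$$
The same computation applies with the two laws exchanged. Remove the conditioning and apply Hölder's inequality with $r=1+1/\eta$. ∎

### B.2 Lower-bound proofs

We fix the drift parameters at one common admissible value, and allow estimators to use the revision dates. Suppose that, for every estimator, there is a $\mu$ with
$$
\mathbb P^0\big(\|\hat F-F_\mu\|_{L^1(J)}\ge c\,x\big)\ge c. \tag{13}
$$
Lemma 2, applied to the indicator of this event, then gives $\mathcal R_n(\lambda)\ge c\,x$. It therefore suffices to prove (13).

We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Two-point bound.* Suppose two parameters are at distance $x$ and their laws are within $1/2$ in total variation. Then every estimator errs by at least $x/2$ with probability at least $1/4$ under one of them.
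- *Assouad's lemma.* Suppose laws indexed by $\sigma\in\{0,1\}^{\mathcal N}$ are within $1/2$ in total variation whenever the indices differ in one coordinate. Then every estimator $\hat\sigma$ satisfies $\max_\sigma\mathbb E_\sigma d_H(\hat\sigma,\sigma)\ge|\mathcal N|/4$, where $d_H$ is the Hamming distance.

**Proof of Proposition 2, part 1.** Take
$$
\mu_\pm=(\tfrac12\pm\eta)\,\delta_{\underline T}+(\tfrac12\mp\eta)\,\delta_{T^\circ},\qquad\eta=c\,(1+\lambda)^{-1/2}.
$$
Their distribution functions are at distance $2\eta|J|$. The expected number of draws is at most $1+\lambda$. Even if all the draws are observed, the Kullback–Leibler divergence is thus at most $C\eta^2(1+\lambda)$. For small $c$, Pinsker's inequality and the two-point bound give (13) with $x=(1+\lambda)^{-1/2}$.

In Case C, two distinct fixed deadlines in $J$ have $y(\cdot,T)=0$ on the whole window. The corresponding point masses give the same law for the data under $\mathbb P^0$. Hence (13) holds with $x=1$. ∎

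If $1\le\lambda\le\sqrt n$, then $\sqrt p\le\lambda^{-1/2}$, and parts 2 and 3 follow from part 1. For the rest of this subsection we assume $\lambda\ge\sqrt n$.

**Freezing time within spells.** The revision dates divide $\{0,\dots,n-1\}$ into *spells*. Define a law $\mathbb P^*$ by modifying (7) as follows. In a spell that starts at time $t$ with deadline $T$, every $Y_i$ has variance $e^{y(t,T)}$.

The number of steps since the start of the current spell is dominated by a geometric variable, so its second moment is at most $C/p^2$. The divergence between two centred normal laws with bounded log-variances is at most $C$ times the squared difference of those log-variances. Since $y$ is Lipschitz,
$$
\mathrm{KL}(\mathbb P^*\|\,\mathbb P^0)\le Cn\Delta^2/p^2\le Cn/\lambda^2\le C.
$$
Every event $E$ satisfies $\mathrm{KL}(\mathbb P^*\|\,\mathbb P^0)\ge\mathbb P^*(E)\log(1/\mathbb P^0(E))-\log2$. It is therefore enough to prove (13) with $\mathbb P^*$ in place of $\mathbb P^0$.

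Let $f_w(x)=(2\pi)^{-1/2}\exp(-w/2-x^2e^{-w}/2)$. Under $\mathbb P^*$ and given the revision dates, the spells are independent. A spell of length $k$ starting at time $t$ has density
$$
\int f^{\otimes k}_{y(t,T)}\,\mu(dT).
$$
Set
$$
\bar k=\frac{4\log n}p,\qquad L=\lceil3\log_2n\rceil.
$$
The probability that some spell is longer than $\bar k$ is at most $n\,e^{-p(\bar k-1)}\le e\,n^{-3}$.

We use a grid step $h\le c_1\sqrt p/\log n$, where $c_1$ is a small constant. Then
$$
Lh\le Cc_1,\qquad\bar kLh^2\le Cc_1^2. \tag{14}
$$
The constants $C$ in this subsection do not depend on $c_1$.

**Analytic estimates.** For complex $w$, Gaussian integration gives
$$
\int f_w=1,\qquad\int|f_w|=(\cos\operatorname{Im}w)^{-1/2}\le e^{(\operatorname{Im}w)^2}\qquad\text{if }|\operatorname{Im}w|\le1, \tag{15}
$$
$$
\int\frac{|f_w|^2}{f_0}=e^{-\operatorname{Re}w}\,(2\operatorname{Re}e^{-w}-1)^{-1/2}\le e^{C|w|^2}\qquad\text{if }|w|\le1/4. \tag{16}
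$$
The function $\tilde y(t,\cdot)$ extends holomorphically to a fixed convex complex neighbourhood of $\mathcal T$. Its derivative there is bounded uniformly in $t\in[t_0,l]$. For a spell with start $t$ and length $k\le\bar k$, put
$$
\Psi(\zeta)=f^{\otimes k}_{\tilde y(t,\zeta)}-f_0^{\otimes k},\qquad(\mathsf D\Psi)(\zeta)=\Psi(\zeta+h)-\Psi(\zeta).
$$
The difference $\mathsf D^m\Psi(T)$ is $h^m$ times an average of $\Psi^{(m)}$ over $[T,T+mh]$. Apply Cauchy's formula on circles of radius $4mh$, and use $m!\le m^m$. For $T\in\mathcal T$ and $0\le m\le L$, this gives
$$
\|\mathsf D^m\Psi(T)\|\le4^{-m}\sup_{|\zeta-T|\le5mh}\|\Psi(\zeta)\|. \tag{17}
$$
By Minkowski's inequality, (17) holds both for the $L^1$ norm and for the norm
$$
\|\Psi\|_*=\Big(\int|\Psi|^2/f_0^{\otimes k}\Big)^{1/2}.
$$
By (14), the discs involved lie in the domain of holomorphy when $c_1$ is small.

The operator $\mathsf D^L$ annihilates the constant term $f_0^{\otimes k}$. On the disc in (17) with $m=L$, we have $|\operatorname{Im}\tilde y|\le CLh$. For small $c_1$, (14) and (15) therefore yield
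$$
\|\mathsf D^L\Psi(T)\|_1\le4^{-L}e^{C\bar kL^2h^2}\le2^{-L}\le n^{-3}. \tag{18}
$$

**Proof of Proposition 2, part 2.** In Case B there is a nondegenerate interval $J'=[\underline T,T']\subset J$ with the following property. For each $t\in[t_0,l]$, the restriction of $y(t,\cdot)$ to $J'$ is either $\tilde y(t,\cdot)$ or zero. Indeed, take $J'=J$ if $\rho=0$. Otherwise choose $T'$ with $\tau(T')\le t_0$.

Let $h=c_1\sqrt p/\log n$, with $c_1$ so small that $Lh\le|J'|$. For $\epsilon\in\{0,1\}$, define the probability measure
$$
\mu_\epsilon=2^{1-L}\sum_{0\le j\le L,\ j\equiv\epsilon\ (\mathrm{mod}\ 2)}\binom Lj\,\delta_{\underline T+jh}.
$$
The two supports lie in $J$ and are at distance $h$ from each other. Hence $\|F_{\mu_0}-F_{\mu_1}\|_{L^1(J)}=W_1(\mu_0,\mu_1)\ge h$.

For a spell of length at most $\bar k$, the difference of the two densities is either zero or $\pm2^{1-L}\mathsf D^L\Psi(\underline T)$. There are at most $n$ spells. By (18), the two joint laws of the revision dates and the data are within $e\,n^{-3}+n^{-2}$ in total variation. The two-point bound completes the proof. ∎

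For Remark 3, suppose instead that revisions occur every $D$ steps, with $\log n\le D\le\sqrt n$. Freezing time then costs at most $CnD^2\Delta^2\le C$ in divergence. Moreover, (14) holds with $\bar k=D$ and $h=c_1(D\log n)^{-1/2}$. The same proof gives the lower bound $c\,h$.

Part 3 relies on the following sequences.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $N\ge C_1$ and $1\le L\le N$ be integers with $2^L\le N^{16}$. Then there are real sequences $e^{(0)},\dots,e^{(L)}$, supported in $[-2N,2N]$, such that*
$$
e^{(m)}_j=e^{(m+1)}_j-e^{(m+1)}_{j-1}\quad(m<L),\qquad|e_j^{(m)}|\le\frac{C_1}{(1+|j|)^2}\quad(m\le L),\qquad e_0^{(1)}\ge\frac12.
$$

**Proof.** Fix a smooth, real, even, $2\pi$-periodic function $\vartheta$ with mean one, supported in $[2\pi/3,4\pi/3]$ modulo $2\pi$. Define real sequences $\bar e^{(m)}$ by
$$
\sum_j\bar e_j^{(m)}e^{\mathrm ijx}=(1-e^{\mathrm ix})^{1-m}\,\vartheta(x).
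$$
They satisfy the difference relation, and $\bar e_0^{(1)}=1$.

On the support of $\vartheta$ we have $|1-e^{\mathrm ix}|\ge\sqrt3$. The right-hand side and its first twenty derivatives are thus bounded by $C(1+m)^{20}3^{-m/2}\le C$. Consequently $|\bar e_j^{(m)}|\le C(1+|j|)^{-20}$, uniformly in $m$.

Set $e^{(L)}_j=\bar e_j^{(L)}\mathbf 1_{\{|j|\le N\}}$, and define the other sequences by the difference relation. They are supported in $[-N,N+L]$. Each differencing at most doubles the supremum norm, so
$$
\sup_j|e_j^{(m)}-\bar e_j^{(m)}|\le C\,2^LN^{-20}\le CN^{-4}.
$$
The claims follow once $C_1$ is large enough. ∎

**Proof of Proposition 2, part 3.**

*Step 1: a hypercube of distributions.* Let
$$
h=c_1\min\{n^{-1/5},\sqrt p/\log n\},\qquad N=\lfloor|J|/(8h)\rfloor.
$$
For small $c_1$ and large $n$, we have $N\ge n^{1/5}$, so Lemma 3 applies. Since $p\ge n^{-1/2}$, we also have $nh\ge1$.

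For $j\in\mathbb Z$, put $T_j=(\underline T+T^\circ)/2+jh$. Then $T_j\in J$ for $|j|\le4N$. Fix an integer $B$ with $\sum_{j\ne0}C_1(1+B|j|)^{-2}\le1/4$, and set
$$
\mathcal N=B\mathbb Z\cap[-N,N],\qquad\beta=\frac1{8C_1(6N+1)}.
$$
Thus $|\mathcal N|\asymp1/h$ and $\beta\asymp h$. For $\sigma\in\{0,1\}^{\mathcal N}$, define
$$
\mu_\sigma=\frac12\,\delta_{\overline T}+\sum_{|j|\le3N}\Big(\frac1{2(6N+1)}+\beta\sum_{\nu\in\mathcal N}\sigma_\nu\,e^{(0)}_{j-\nu}\Big)\delta_{T_j}.
$$
This is a probability measure, because $\sum_je_j^{(0)}=0$ and $\sum_j|e_j^{(0)}|\le4C_1$.

On $[T_j,T_{j+1})$, the difference $F_{\mu_\sigma}-F_{\mu_{\sigma'}}$ equals $\beta\sum_\nu(\sigma_\nu-\sigma'_\nu)e^{(1)}_{j-\nu}$. If $j\in\mathcal N$ and $\sigma_j\ne\sigma_j'$, its modulus is at least $\beta(1/2-1/4)$. Therefore
$$
\|F_{\mu_\sigma}-F_{\mu_{\sigma'}}\|_{L^1(J)}\ge\tfrac14\,\beta h\,d_H(\sigma,\sigma'). \tag{19}
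$$

*Step 2: summation by parts at the kink.* Let $\sigma$ and $\sigma'$ differ only in coordinate $\nu$. Consider a spell with start $t$ and length $k\le\bar k$, and denote its two densities by $\pi_\sigma$ and $\pi_{\sigma'}$. Let
$$
j_t=\max\{j\in\mathbb Z:T_j\le T_t^*\}.
$$
For grid points in $J$, we have $y(t,T_j)=\tilde y(t,T_j)$ if $j\le j_t$, and $y(t,T_j)=0$ otherwise. Since $e^{(0)}$ sums to zero,
$$
\pi_\sigma-\pi_{\sigma'}=\pm\beta\sum_{j\le j_t}e^{(0)}_{j-\nu}\Psi(T_j).
$$
Summing by parts $L$ times turns the last sum into $\Sigma_1+\Sigma_2$, where
$$
\Sigma_1=\sum_{m=0}^{L-1}(-1)^me^{(m+1)}_{j_t-m-\nu}\,\mathsf D^m\Psi(T_{j_t-m}),\qquad
\Sigma_2=(-1)^L\sum_{j\le j_t-L}e^{(L)}_{j-\nu}\,\mathsf D^L\Psi(T_j).
$$
Terms with a zero coefficient are omitted. The remaining terms involve only grid points in $J$. By (18), $\|\Sigma_2\|_1\le Cn^{-3}$.

*Step 3: the boundary terms.* The sum $\Sigma_1$ vanishes unless $-3N\le j_t<4N$. In that case $T_t^*\in J$, so $y(t,\overline T)=0$. The atom at $\overline T$ then gives
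$$
\pi_\sigma+\pi_{\sigma'}\ge f_0^{\otimes k}. \tag{20}
$$
Consider a term of $\Sigma_1$ with nonzero coefficient. On the disc $|\zeta-T_{j_t-m}|\le5mh$ we have $|\zeta-T_t^*|\le6(m+1)h$. Since $\tilde y(t,T_t^*)=0$, it follows that $|\tilde y(t,\zeta)|\le C(m+1)h\le1/4$. By (14), (15) and (16), for small $c_1$,
$$
\|\Psi(\zeta)\|_*^2\le e^{Ck(m+1)^2h^2}-1\le Ck(m+1)^2h^2\,e^{C\bar kLh^2(m+1)}\le Ck(m+1)^2h^2\,4^m.
$$
Hence (17) gives $\|\mathsf D^m\Psi(T_{j_t-m})\|_*\le C\sqrt k\,h\,(m+1)2^{-m}$. By Lemma 3, the coefficient of this term is at most $C_1(1+m)^2(1+|j_t-\nu|)^{-2}$ in modulus. Summing over $m$, we obtain
$$
\|\Sigma_1\|_*\le C\sqrt k\,h\,(1+|j_t-\nu|)^{-2}. \tag{21}
$$

*Step 4: Hellinger distance.* On the set $\{|\Sigma_1|>|\Sigma_2|\}$, bound $(\sqrt{\pi_\sigma}-\sqrt{\pi_{\sigma'}})^2$ by $(\pi_\sigma-\pi_{\sigma'})^2/(\pi_\sigma+\pi_{\sigma'})$ and use (20). Elsewhere, bound it by $|\pi_\sigma-\pi_{\sigma'}|$. Together with (21), this gives
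$$
\int\big(\sqrt{\pi_\sigma}-\sqrt{\pi_{\sigma'}}\big)^2\le4\beta^2\|\Sigma_1\|_*^2+2\beta\|\Sigma_2\|_1\le\frac{Ckh^4}{(1+|j_t-\nu|)^4}+Cn^{-3}.
$$

The first spell has $\Sigma_1=0$, because $t_0\le\tau_0$ implies $j_{t_0}\le-4N$. For $i\ge1$, a spell starts at $t_i$ with probability $p$, and its conditional mean length is at most $1/p$. Each value of $j_{t_i}$ is taken by at most $1+\rho h/\Delta\le Cnh$ indices $i$.

The squared Hellinger distance is subadditive over independent spells, and it never exceeds $2$. Average over the revision dates. The squared Hellinger distance between the two joint laws of the dates and the data is then at most
$$
2e\,n^{-3}+Cn^{-2}+Ch^4\sum_{i=1}^{n-1}(1+|j_{t_i}-\nu|)^{-4}\le Cn^{-2}+Cnh^5\le Cn^{-2}+Cc_1^5.
$$
For small $c_1$ and large $n$, this is at most $1/4$. The total variation distance is therefore at most $1/2$.

*Step 5: conclusion.* Given an estimator $\hat F$, let $\hat\sigma$ minimize $\|\hat F-F_{\mu_\sigma}\|_{L^1(J)}$. Since $d_H\le|\mathcal N|$, Assouad's lemma provides a $\sigma$ under which
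$$
\mathbb P^*\big(d_H(\hat\sigma,\sigma)\ge|\mathcal N|/8\big)\ge1/8.
$$
On this event, (19) and the triangle inequality show that the loss is at least $\beta h|\mathcal N|/64\ge c\,h$. ∎

### B.3 Upper-bound proofs

Write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P^0)$. By Lemma 2, it suffices to bound the loss in this norm, for the exponent $r$ given there.

**Proof of Lemma 1.**

*Step 1: total weight.* Suppose first that $p\le1/2$. If $\mathbf d$ has $j$ long lags, then $s(\mathbf d)+D=D(K+1+j)\le D(K+1)2^j$. Hence
$$
\sum_{\mathbf d}|\alpha(\mathbf d)|\,(s(\mathbf d)+D)\le D(K+1)(1+3\chi)^{k-1}\le CDe^{CK}. \tag{22}
$$
The final bound is trivial when $p>1/2$.

*Step 2: bias.* Extend the stationary chain to all nonnegative indices, and put
$$
B_i^{\mathbf d}=\mathbb E\prod_{j=1}^k\exp\big(z\,y(t_i,S_{i+o_j})/k\big).
$$
Let $\mathbf A$ be the diagonal matrix with entries $e^{zy(t_i,T)/k}$. Then $B_i^{\mathbf d}=\mu\,\mathbf A\mathbf P^{d_1}\mathbf A\cdots\mathbf P^{d_{k-1}}\mathbf A\,\mathbf 1$. Summing over each lag and using (8), we get
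$$
\sum_{\mathbf d}\alpha(\mathbf d)B_i^{\mathbf d}=\mu\,\mathbf A^k\,\mathbf 1=u_z(t_i).
$$
All the exponents involved have nonpositive real part. If $i+s(\mathbf d)\le n$, then (7) and the Lipschitz property of $y$ give
$$
|\mathbb E^0U_i^{\mathbf d}(z)-B_i^{\mathbf d}|\le C|z|\,s(\mathbf d)\,\Delta.
$$
Otherwise $s(\mathbf d)\Delta>l-l_2$, and the same difference is at most $1\le Cs(\mathbf d)\Delta$. Part 1 now follows from (22) and $D\Delta\le C/\lambda$.

*Step 3: size of one product.* We claim that
$$
\Big\|\max_{z\in\mathcal Z}|U_i^{\mathbf d}(z)|\Big\|_r\le e^{CK}. \tag{23}
$$
For real $x$, we have $|\kappa(\mathrm ix)|^{-2}=\cosh(\pi x)$. Therefore $|U_i^{\mathbf d}(\mathrm i\omega)|\le\cosh(\pi\omega/k)^{k/2}$. If $p\le1/2$, this is at most $e^{\pi^2\omega^2/(4k)}\le e^{\pi^2K/4}$. If $p>1/2$, it is at most $e^{\pi|\omega|/2}\le e^{\pi K}$.

For $z=p^{-1/2}$ and $K=1$, put $\zeta=z/k\le\sqrt2$. Conditional independence and $y_i\le0$ give
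$$
\mathbb E^0|U_i^{\mathbf d}(z)|^r\le\big(\kappa(r\zeta)/\kappa(\zeta)^r\big)^k\le e^{Ck\zeta^2}\le C.
$$
Here we used that $\log\kappa(r\zeta)-r\log\kappa(\zeta)$ vanishes to second order at zero. This proves (23).

*Step 4: fluctuations.* Fix $\mathbf d$ and write $s=s(\mathbf d)$. Let $\xi_i=\Lambda_i(U_i^{\mathbf d}-\mathbb E^0U_i^{\mathbf d})$. Consider one residue class of indices modulo $s+D$, listed as $i_0<i_1<\cdots$. Let $\mathcal F_m$ be generated by the pairs $(S_i,Z_i)$ with $i\le i_m+s-1$, and let it be trivial for $m<0$.

Any Hilbert-valued function $f$ of the state with $\mu$-mean zero satisfies
$$
\|\mathbf P^df\|_{L^r(\mu)}\le q^d\,\|f\|_{L^r(\mu)}. \tag{24}
$$
Apply this to $f(T)=\mathbb E^0[\xi_{i_m}\mid S_{i_m}=T]$. For $1\le j\le m$, at least $jD$ steps separate the last index of $\mathcal F_{m-j}$ from $i_m$. Since $q^D\le e^{-1}$, it follows that
$$
\|\mathbb E^0[\xi_{i_m}\mid\mathcal F_{m-j}]\|_r\le e^{-j}\|\xi_{i_m}\|_r\qquad\text{for all }j\ge0.
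$$
As in Gordin (1969), write
$$
\xi_{i_m}=\sum_{j\ge0}\big(\mathbb E^0[\xi_{i_m}\mid\mathcal F_{m-j}]-\mathbb E^0[\xi_{i_m}\mid\mathcal F_{m-j-1}]\big).
$$
For fixed $j$, the summands are martingale differences in $m$, with norm at most $2e^{-j}\|\xi_{i_m}\|_r$. Hilbert-valued martingale differences $\varepsilon_m$ satisfy $\|\sum_m\varepsilon_m\|_r\le(r-1)(\sum_m\|\varepsilon_m\|_r^2)^{1/2}$ for $r\ge2$ (Burkholder, 1988).

Sum first over $j$, and then over the $s+D$ residue classes by Cauchy–Schwarz. Using (23), we obtain
$$
\Big\|\sum_i\xi_i\Big\|_r\le C\sqrt{s+D}\,\Big(\sum_i\|\xi_i\|_r^2\Big)^{1/2}\le Ce^{CK}\sqrt{s+D}\,\Big(\sum_i\beta_i^2\Big)^{1/2}.
$$
Finally, multiply by $|\alpha(\mathbf d)|$ and sum over $\mathbf d$. Since $\sqrt{s+D}\le(s+D)/\sqrt D$, part 2 follows from (22). ∎

**Proof of Proposition 3.** Let $i\in\mathcal I$. By (6), $y(t_i,\cdot)$ is nondecreasing on $\mathcal T$, with derivative at least $c$ on $J$. For $T\in[\underline T,T^\circ)$, it follows that
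$$
F_\mu(T)=\int H\big(y(t_i,T)-y(t_i,T')\big)\,\mu(dT').
$$
Replacing $H$ by $H_M$ changes the right-hand side by at most $C/M$ in $L^1(J)$. It produces $\sum_\omega c_\omega e^{\mathrm i\omega y(t_i,T)}u_{-\mathrm i\omega}(t_i)$, which is the $i$-th term of (10) with $u$ in place of $U$.

A change of variables and Parseval's identity give, for any coefficients $x_\omega$,
$$
\Big\|\sum_\omega c_\omega x_\omega e^{\mathrm i\omega y(t_i,\cdot)}\Big\|_{L^2(J)}^2\le C\sum_\omega\frac{|x_\omega|^2}{(1+|\omega|)^2}. \tag{25}
$$
Let $K=\lceil M\sqrt p\,\rceil$. By (25) and part 1 of Lemma 1, replacing $u$ by $\mathbb E^0U$ costs at most $Ce^{CK}\sqrt M/\lambda$.

For the fluctuations, apply part 2 of Lemma 1 in $L^2(J)$ to the two groups of frequencies separately. Since $|\mathcal I|\ge cn$, (25) allows $\beta_i=C/n$ for $|\omega|\le p^{-1/2}$, and $\beta_i=Cp^{1/4}/n$ for the other frequencies. Altogether, for some constant $C_0$ that does not depend on $M$, the $L^r$ norm of the loss is at most
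$$
C\Big[\frac1M+\lambda^{-1/2}+e^{C_0K}\Big(\frac{\sqrt M}\lambda+p^{1/4}\lambda^{-1/2}\Big)\Big]. \tag{26}
$$

Take $c_0\le1/(20C_0)$, so that $e^{C_0K}\le Cn^{1/20}$. The first two terms of (26) have the required order. Also $\sqrt M/\lambda\le\lambda^{-3/4}$.

If $\lambda\le\sqrt n$, then $K=1$ and the remaining terms are at most $C\lambda^{-1/2}$.

If $\lambda>\sqrt n$, then $n^{1/20}\lambda^{-3/4}\le\lambda^{-1/2}$. It remains to bound $n^{1/20}p^{1/4}\lambda^{-1/2}$. For $p\le n^{-1/5}$, this is at most $\lambda^{-1/2}$. For $p>n^{-1/5}$, it is at most $n^{-7/20}\le C\sqrt p/\log n$. ∎

**Proof of Proposition 4.** Since $n^{3/5}\le\lambda\le n$, we have $1\le z\le1/h$.

*Step 1: the Volterra equation.* The function $u_z$ is Lipschitz, with $|u_z|\le1$ and $|u_z'|\le Cz$. For almost every $t\in[\tau_0,l]$,
$$
1-u_z(t)=\int_{T\le T_t^*}\big(1-e^{z\tilde y(t,T)}\big)\,\mu(dT),
$$
$$
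-\frac{\gamma(t)\,u_z'(t)}z=\int_{T\le T_t^*}e^{z\tilde y(t,T)}\,\frac{T_t^*-t}{T-t}\,\mu(dT).
$$
Adding the two identities gives
$$
G(t)=\Phi(t)+\int_{T\le T_t^*}R(t,T)\,\mu(dT). \tag{27}
$$
Since $R(t,T_t^*)=0$, Fubini's theorem shows that the last integral equals
$$
-\int_{\underline T}^{T_t^*}\partial_TR(t,T)\,F_\mu(T)\,dT=-(\mathcal V\Phi)(t).
$$
This proves (11).

*Step 2: bounds uniform in $z$.* Because $\rho>0$, (6) gives $\tilde y(t,T)\le-c\,(T_t^*-T)$ for $\underline T\le T\le T_t^*$. Hence
$$
|\partial_tR|+|\partial_TR|\le C\big(1+z(T_t^*-T)\big)\,e^{-cz(T_t^*-T)}\le C.
$$
The kernel of $\mathcal V$ is thus bounded. On $L^1(\tau_0,\tau(T^\circ))$ we therefore have $\|\mathcal V^j\|\le C^j/j!$, and so $\|(\mathrm{Id}-\mathcal V)^{-1}\|\le C$.

The same bound shows that the integral in (27) is Lipschitz in $t$, with constant $C$. Since $\Phi$ is monotone with values in $[0,1]$, the version of $G$ given by (27) has total variation at most $C$.

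*Step 3: estimation of $G$.* For large $n$, we have $\tau(T^\circ)+h\le l_2$. Integration by parts gives
$$
G_h(t):=\int\varphi_h(t'-t)\,G(t')\,dt'=1+\int\Omega(t,t')\,u_z(t')\,dt'.
$$
By Step 2, $\|G_h-G\|_{L^1(\tau_0,\tau(T^\circ))}\le Ch$.

The function $\Omega(t,\cdot)$ is supported in $[t,t+h]\subset[t_0,l_2]$. Since $zh\le1$,
$$
|\Omega|\le\frac C{zh^2},\qquad|\partial_{t'}\Omega|\le\frac C{zh^3}.
$$
Uniformly in $t$, the difference $\hat G(t)-G_h(t)$ consists of three terms.

- The Riemann-sum error is at most $\Delta\int|\partial_{t'}(\Omega u_z)|\,dt'\le C/(nh^2)=Cn^{-3/5}$.
- By part 1 of Lemma 1, the bias of the $U_i$ contributes at most $C\,\dfrac1{zh}\cdot\dfrac z\lambda\le Cn^{-2/5}$.
- By part 2 of Lemma 1, the fluctuation has $L^r$ norm at most $Cp^{-1/2}\,\dfrac{\Delta\sqrt{nh}}{zh^2}\le C(nh^3)^{-1/2}=Cn^{-1/5}$.

By Minkowski's inequality, $\|\hat G-G\|_{L^1}$ has $L^r$ norm at most $Cn^{-1/5}$. Applying $(\mathrm{Id}-\mathcal V)^{-1}$ and substituting $t=\tau(T)$ completes the proof. ∎

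**Proof of Corollary 2.** The class contains the chains (3) with $p=1$, so the lower bounds follow from Proposition 2.

For the upper bounds, use the estimators (10) and (12) tuned for $p=1$. Then $k=1$, and part 1 of Lemma 1 uses only the fact that each $S_i$ has law $\mu$.

Write $\mathbf P=p_*\boldsymbol\Pi+(1-p_*)\tilde{\mathbf P}$, where $\tilde{\mathbf P}$ is a transition matrix preserving $\mu$. Since $\tilde{\mathbf P}$ is a contraction of $L^r(\mu)$ and preserves mean zero, (24) holds with $q=1-p_*$. Step 4 in the proof of Lemma 1 then applies with $D=\lceil1/p_*\rceil$.

Thus Lemma 1 holds with $p=1$ and $\lambda=n$, with constants depending on $p_*$. The proofs of Propositions 3 and 4 use the dependence structure of the chain only through that lemma, so they apply unchanged. ∎
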